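\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{Optimal Single-Pass Algorithms for the $k$-Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $k$-submodular cover problem when the ground set is read once, in adversarial order, and the solution must be independent in a matroid given by a fixed number of quotas. For every $k\ge2$ and every nonnegative $k$-submodular utility, monotone or not, we give a $(1+\epsilon,\frac12-\epsilon)$-bicriteria algorithm whose memory is nearly linear in the rank. The previous single-pass guarantee, with no matroid, was $(O(1/\epsilon),\frac13-\epsilon)$. The constant $\frac12$ is optimal. The algorithm also gives the optimal single-pass ratio $\frac12-\epsilon$ for non-monotone $k$-submodular maximization under a size constraint. For monotone utilities, unit costs and a large optimum, we determine the whole trade-off: at $\beta\ge1$ times the optimal cost, the best fraction of the threshold that an efficient single-pass algorithm can reach is $\min\{\frac{\beta}{1+\beta},\frac{k}{2k-1}\}$.

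\noindent\textbf{keywords:} $k$-submodular cover problem; streaming algorithm; non-monotone function; matroid constraint; bicriteria algorithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A $k$-submodular function measures the utility of selecting some elements and giving each of them one of $k$ labels, under diminishing returns~\cite{HK,WZ}. The labels may be topics in an advertising campaign or types of sensors~\cite{OY}. In such applications one often has a utility target and wants to reach it cheaply, subject to structural restrictions on the selected elements.

Li, Du, Liu, Zhou and Li~\cite{Li} formulated this task as the $k$-submodular cover problem with a matroid constraint ($k$SC-M). Given a $k$-submodular function $g$, positive costs $c$, a threshold $T>0$ and a matroid $(V,\mathcal I)$, it asks for
\[
\opt=\min\{c(\x):\ \x\in(k+1)^V,\ g(\x)\ge T,\ \supp(\x)\in\mathcal I\}.
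\]
Without the matroid the problem is called $k$SC. A $(\beta,\gamma)$-bicriteria algorithm returns an independent solution of cost at most $\beta\cdot\opt$ and utility at least $\gamma T$. Li et al.\ ask for streaming algorithms for this problem. We determine how much can be achieved in a single pass when the matroid is given by a fixed number of quotas.

\noindent\textbf{Related work.}
The algorithm of~\cite{Li} is offline, assumes monotonicity and allows any matroid. Its stated coverage is $\frac{L}{L+1}(1-\epsilon)$ at a cost factor $O(1/\epsilon)$, where $L$ is the ratio of the smallest cost to the largest. Pham et al.~\cite{Pham} introduced $k$SC. Wang, Gutin, Mao, Du and Zhang~\cite{Wang} gave single-pass algorithms for it with cost factor $O(1/\epsilon)$. Their coverage is $(1-\epsilon)/2$ for monotone functions and $(1-\epsilon)/3$ in general, and they asked whether $1/3$ can be raised to $1/2$ without a large increase in cost.

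Streaming $k$-submodular maximization was studied by Nguyen and Thai~\cite{NT} for one size constraint. The ratios of their method are quoted in~\cite{SEN} as $\frac12-\epsilon$ for monotone functions and $\frac13-\epsilon$ in general. For a separate size bound on each label, Spaeh, Ene and Nguyen~\cite{SEN}, improving on~\cite{EN}, obtain a monotone ratio that tends to $0.3178$. For $d$ knapsacks, Gong, Liu and Fang obtain $\frac1{2+2d}-\epsilon$ for monotone functions and $\frac1{3+2d}-\epsilon$ in general (see~\cite{CGJY}).

Offline, the non-monotone ratio $\frac12$ was reached only recently, for one knapsack~\cite{CCG} and, up to $\epsilon$, for a fixed number of knapsacks~\cite{CGJY}. For $k=2$ it cannot be improved with polynomially many queries, even without constraints~\cite{WZ}. The unconstrained monotone threshold is $\frac{k}{2k-1}$~\cite{ITY,Chen}.

For ordinary submodular functions ($k=1$), no single-pass algorithm with small memory beats $\frac12$ under a size constraint~\cite{FNSZ}. The recent paper~\cite{OS} attains $\frac12-\epsilon$ for monotone functions under a knapsack. It also shows that, for non-monotone functions under a size constraint, the best single-pass ratio with polynomially many queries is $\frac49$.

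\noindent\textbf{Our contributions.}
First, for every $k\ge2$ we give a single-pass $(1+\epsilon,\frac12-\epsilon)$-bicriteria algorithm for arbitrary costs and non-monotone utilities (Theorem~\ref{thm:main}). This answers the question of~\cite{Wang}, and it lowers the cost factor from $O(1/\epsilon)$ to $1+\epsilon$. A fixed number of quotas can be enforced exactly. This covers uniform matroids, partition and laminar matroids with a fixed number of constraints, and their intersections. For maximization under a size constraint the ratio is $\frac12-\epsilon$, so the barrier $\frac49$ is special to $k=1$.

Second, for monotone utilities the algorithm can be made deterministic, and costs and quotas may depend on the labels (Theorem~\ref{thm:mono}). For fixed $k$, this raises the single-pass ratio under individual size constraints from $0.3178$ to $\frac12-\epsilon$.

Third, for monotone unit-cost $k$SC we show that the single-pass trade-off between cost and coverage is $\min\{\frac\beta{1+\beta},\frac k{2k-1}\}$ (Theorem~\ref{thm:curve}). The lower bound also shows that the constant $\frac12$ above is optimal.

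A threshold algorithm accepts an element when its gain exceeds a price. One price for the whole stream may spend far too much or far too little. We let the price change a bounded number of times and keep all the resulting solutions in a tree. A minimax argument then finds a random branch that spends the same resources as the optimum.

Several ingredients come from earlier work. Discounted gains and hybrid solutions are used in~\cite{ITY,EN,SEN}, branching over guesses in~\cite{HKMY,CGJY}, and subsampling in~\cite{FKK}. Splitting the optimum into a stored and a discarded part follows~\cite{AEFNS}. The minimax step is in the spirit of Blackwell~\cite{Bl}. Our second phase uses the labeling rule of~\cite{CCG} and a variant of its potential.

\noindent\textbf{Organization.}
Section~2 fixes the notation and proves two lemmas on $k$-submodular functions. Section~3 gives the algorithm and proves the main theorem. Section~4 treats monotone utilities and unit costs, and proves the lower bound. Section~5 concludes.

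\section{Preliminaries}

Throughout, $k\ge2$ and $n=|V|$. A \emph{$k$-set} $\x\in(k+1)^V$ is a set of pairs $(e,i)\in V\times[k]$ with at most one pair for each element. Its support $\supp(\x)$ is the set of elements that occur. We write $\preceq$ for inclusion and $\mathbf 0$ for the empty $k$-set. The meet $\x\sqcap\z$ is the intersection. The join $\x\sqcup\z$ is the union, with the elements that receive two labels removed. A function $g$ is \emph{$k$-submodular} if
\[
g(\x)+g(\z)\ge g(\x\sqcap\z)+g(\x\sqcup\z)\qquad\text{for all }\x,\z .
\]
We assume that the utility $g$ is nonnegative and that $g(\mathbf 0)=0$. For disjoint supports put $g(\uu\mid\x)=g(\x\sqcup\uu)-g(\x)$, and write $\Delta_{(e,i)}g(\x)$ when $\uu$ is a single pair. The function is \emph{monotone} if all these marginals are nonnegative.

Ward and \v Zivn\'y~\cite{WZ} showed that $k$-submodularity is equivalent to the following two properties.

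\textbf{Orthant submodularity.} If $\x\preceq\z$ and $e\notin\supp(\z)$, then $\Delta_{(e,i)}g(\z)\le\Delta_{(e,i)}g(\x)$. Consequently, if $\supp(\uu)$ avoids $\supp(\z)$,
\begin{equation}\label{eq:sub}
g(\uu\mid\z)\le g(\uu\mid\x)\le\sum_{(e,i)\in\uu}\Delta_{(e,i)}g(\x).
\end{equation}

\textbf{Pairwise monotonicity.} If $e\notin\supp(\x)$ and $i\ne j$, then $\Delta_{(e,i)}g(\x)+\Delta_{(e,j)}g(\x)\ge0$.

The first lemma extends a lemma of Buchbinder et al.~\cite{BFNS} to $k$ labels.

\begin{lemma}\label{lem:sparse}
Let $h$ be a nonnegative $k$-submodular function, and let $\z$ be a random $k$-set with $\Pr[e\in\supp(\z)]\le\zeta$ for every $e$. Then $\E h(\z)\ge(1-\zeta)h(\mathbf 0)$.
\end{lemma}

\begin{proof}
The distributions satisfying the hypothesis form a compact set. Choose one that minimizes $\E h(\z)$, subject to this minimizes $\E|\z|$, and subject to both maximizes $\E|\z|^2$.

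Suppose that two incomparable $k$-sets have positive probability. Move a small equal mass from them to their meet and join. This increases neither $\E h(\z)$ nor any $\Pr[e\in\supp(\z)]$. If the two $k$-sets give some element different labels, then $\E|\z|$ decreases. Otherwise $\E|\z|$ is unchanged and $\E|\z|^2$ increases. Both cases contradict the choice.

Hence the distribution is supported on a chain. The nonempty members of the chain share an element, so $\Pr[\z=\mathbf 0]\ge1-\zeta$.
\end{proof}

\textbf{Top-2 rule}~\cite{CCG}\textbf{.} Let $y_i=\Delta_{(e,i)}g(\x)$, and number the labels so that $y_1\ge y_2\ge\dots\ge y_k$. Pairwise monotonicity gives $y_1\ge0$. If $y_2\le0$, let $q$ be the point mass on label $1$. Otherwise let $q_i=y_i/(y_1+y_2)$ for $i=1,2$, and $q_i=0$ for $i>2$. The expected gain of a label drawn from $q$ is $G=\ip qy$. The next lemma is from~\cite{CCG}, with the constant rounded. We include its short proof.

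\begin{lemma}\label{lem:top2}
Let $Q=1.21$. If $a\le y$ and $a_i+a_j\ge0$ for all $i\ne j$, then
\[
y_1\le QG,\qquad -\ip qa\le(Q-1)G,\qquad a_i-\ip qa\le G\quad(i\in[k]).
\]
\end{lemma}

\begin{proof}
If $y_2\le0$, then $G=y_1$ and $a_1\ge0\ge a_i$ for $i\ge2$, and the claims follow. Let $y_2>0$, so that $G=(y_1^2+y_2^2)/(y_1+y_2)$. The first claim says $y_1y_2\le(Q-1)y_1^2+Qy_2^2$, which holds because $4Q(Q-1)\ge1$. Next,
\[
-\ip qa\le(q_1-q_2)a_2\le(q_1-q_2)y_2=y_1-G\le(Q-1)G .
\]
For $i\ge2$ this gives $a_i-\ip qa\le y_2+(q_1-q_2)y_2=2q_1y_2$. Also $a_1-\ip qa=q_2(a_1-a_2)\le2q_2y_1$. Both bounds equal $2y_1y_2/(y_1+y_2)\le G$.
\end{proof}

\textbf{Quotas and budgets.} A \emph{quota} is a constraint $|\supp(\x)\cap U|\le b$, with $U\subseteq V$ and $b$ an integer. Different quotas may overlap arbitrarily. A \emph{budget} is a knapsack constraint on $\supp(\x)$ with nonnegative coefficients. We are given an upper bound $r$ on the size of a feasible solution, such as the rank of the matroid.

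\textbf{Streaming model.} The elements arrive once, in an arbitrary fixed order, with their costs and constraint coefficients. The threshold and the capacities are known in advance. Our algorithms query $g$ only on stored elements. A word of memory holds one element or one number.

\section{$k$-Submodular Cover in a Single Pass}

\subsection{The Price-Branching algorithm and its complexity analysis}

We first treat a normalized maximization problem. Each pair has a \emph{load} $w(e,i)\in[0,1]^d$ whose first coordinate is $1/r$, and $w(\x)$ is the sum of the loads in $\x$. Call $\x$ \emph{feasible} if $w(\x)\le\one$, and let $\OPT$ be the largest value of a feasible $k$-set. We write $\|\cdot\|$ for the $\ell_1$ norm and $(\cdot)_+$ for the coordinatewise positive part.

The algorithm has a parameter $\lambda\in[\frac12,1]$. In this section $\lambda=1$, and $w(e,i)=w(e)$ does not depend on the label. The general setting is used in Section~4. Given $\epsilon\in(0,\frac12)$, put
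\[
\zeta=\frac1{\lceil62d/\epsilon^2\rceil},\qquad
\kappa=\frac{\zeta^2}{6d^2},\qquad
\delta=\zeta\kappa,\qquad
m=\frac{3d}\delta,\qquad
\eta=\frac\zeta{md}.
\]
A pair is \emph{small} if $\|w(e,i)\|\le\delta$, and \emph{large} otherwise. The set of \emph{prices} is $\Gamma=\{0,\eta,2\eta,\dots,2/\eta\}^d$.

\textbf{First phase.} During the pass we grow a tree whose nodes carry $k$-sets, and we fill two buffers $H$ and $H'$. The root carries $\mathbf 0$ and is born before the first arrival. When a node $\z$ of depth less than $m$ is born, it immediately gets a child with the same $k$-set, called its \emph{copy}. It also starts the following runs, which see only the elements that arrive after its birth. All runs use independent random choices.

\begin{itemize}
\item There is a \emph{price run} for each $\mu\in\Gamma$. It maintains a $k$-set $\x$, initially $\z$, and applies this rule to each small element $e$:
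\begin{quote}
(N) If $\max_i\Delta_{(e,i)}g(\x)\ge\ip\mu{w(e)}$, then \emph{keep} $e$, that is, put it in $H$. In that case, with probability $\eta$, also add $e$ to $\x$ with a label of largest marginal.
\end{quote}
Whenever $\lfloor(g(\x)-g(\z))/\eta\rfloor$ increases, $\z$ gets a child carrying the current $\x$. The run halts once $\lambda\|w(\x)-w(\z)\|\ge\kappa$ or $g(\x)-g(\z)>1$.

\item There is a \emph{slot run} for each $h\in\{0,\eta,\dots,1\}^d$ and $\tau\in\{0,\eta,\dots,1\}$. It considers the first $1/\eta$ elements $e$ that have a label $i$ with $w(e,i)\le h$ and $\Delta_{(e,i)}g(\z)\ge\tau$. Each of them is put in $H'$ and gives $\z$ a child $\z\sqcup(e,i)$, for one such label $i$.
\end{itemize}

\textbf{Second phase.} After the pass we extend the nodes using the buffers. A \emph{state} is a $k$-set together with a set of \emph{tried} elements. For every node $\z$ and every $A\subseteq H'\setminus\supp(\z)$ with $|A|\le m$, add the elements of $A$ to $\z$ one at a time, with labels drawn by the top-2 rule, and mark them as tried. The results are the states of round $0$.

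Let $s_j=1-(j-1)/m$. In round $j\in[m]$ we perform one \emph{scan} for each state of round $j-1$ and each $\mu\in\Gamma$. The scan goes through the untried elements $e\in H$ outside the current support and computes $q$ and $G$ at the current $k$-set. If $G\ge\ip\mu{w(e)}$, it marks $e$ as tried and, with probability $s_j$, adds $e$ with a label drawn from $q$.

The scan \emph{records} its state whenever the load added since the previous record, or since its start, has norm at least $\delta$. It does so at most $m$ times, and it also records its final state. The records are the states of round $j$.

\begin{algorithm}[t]
\caption{Price-Branching algorithm (PB)}
\begin{algorithmic}[1]
\REQUIRE A stream $V$ with loads $w$, an oracle for $g$, and $\epsilon$.
\ENSURE A $k$-set $\x$ with $\lambda w(\x)\le(1+\epsilon)\one$.
\STATE Create the root and its successive copies, and start their runs.
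\FOR{each arriving element $e$}
\STATE Give $e$ to every run that has not halted.
\STATE Create the resulting nodes and their successive copies, and start their runs.
\ENDFOR
\STATE Compute the states of rounds $0,1,\dots,m$.
\RETURN the most valuable node or state $\x$ with $\|(\lambda w(\x)-\one)_+\|\le\epsilon$.
\end{algorithmic}
\end{algorithm}

\textbf{Complexity.} A node has at most
\[
1+|\Gamma|(1/\eta+1)+(1/\eta+1)^{d+2}
\]
children, and the depth is $m$. Hence the number of nodes, the number of runs, $|H'|$ and the number of scans are all at most $C=2^{\mathrm{poly}(d/\epsilon)}$, independently of $n$, $k$ and $r$.

A price run adds a load of norm at most $2\kappa+\delta\le1$, so it adds at most $r$ pairs. It therefore keeps at most $r/\eta$ elements in expectation, and $\E|H|\le Cr/\eta$. For fixed $d$ and $\epsilon$, PB uses $O(r+|H|)$ words, $O(k)$ queries per arrival, and $O(k(1+|H|))$ queries after the pass. Every pair has a nonnegative marginal at the moment it is added.

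\subsection{Proof of the main result}

Until the proof of Theorem~\ref{thm:main}, assume $\OPT\le1$. We follow a random branch of the computation. The branch depends on an optimal solution and is used only in the analysis. The next lemma chooses its prices. There $X_j$ will be the load spent in step $j$, and $B_j$ the load that the step is allowed to spend.

\begin{lemma}\label{lem:price}
Consider a process with at most $m$ steps. In step $j$ we choose $\mu_j\in\Gamma$. Then random vectors $X_j,B_j\in\mathbb R_+^d$ are revealed, whose law depends on the past and on $\mu_j$. Suppose that always
\[
\|X_j\|\le2\kappa,\quad \|B_j\|\le2\delta,\quad \sum_j\|B_j\|\le d,\quad
\E[\ip{\mu_j}{X_j}\mid\text{past},\mu_j]\le1 .
\]
Then the prices can be chosen at random so that
\begin{itemize}
\item[(a)] $\E[\ip{\mu_j}{X_j-B_j}\mid\text{past}]\ge-\eta$ for every $j$;
\item[(b)] $\Pr[\|X_j\|\ge\kappa\mid\text{past}]\le3\zeta$ for every $j$;
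\item[(c)] $\E\|(\sum_j(X_j-B_j))_+\|\le2\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the past, and let $v(\mu)$ be the expectation of $X_j-B_j$ when $\mu_j=\mu$. Then $\|v(\mu)\|\le1$ and $\ip\mu{v(\mu)}\le1$.

Consider the zero-sum game in which we choose $\mu\in\Gamma$, the opponent chooses $\mu'\in[0,2/\eta]^d$, and we receive $\ip{\mu-\mu'}{v(\mu)}$. Against a given $\mu'$, the nearest grid point receives at least $-\eta$. The payoff is affine in $\mu'$. By the minimax theorem, some distribution of $\mu$ receives at least $-\eta$ against every $\mu'$. Minimizing over $\mu'$ gives
\[
\E\ip\mu{v(\mu)}-\frac2\eta\,\|(\E v(\mu))_+\|\ge-\eta .
\]
This proves (a), and it shows that $\|(\E v(\mu))_+\|\le\frac\eta2(1+\eta)\le\eta$. In particular, given the past, $\E\|X_j\|\le\E\|B_j\|+\eta\le3\delta$. Markov's inequality gives (b).

For (c), write $\sum_j(X_j-B_j)$ as the sum of the conditional means plus a martingale $M$. The positive parts of the means have total norm at most $m\eta\le\zeta$. Moreover,
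\[
\E\|M\|_2^2\le\E\sum_j\|X_j-B_j\|_2^2
\le2\kappa\,\E\sum_j(\|X_j\|+\|B_j\|)\le6\kappa d .
\]
Hence $\E\|M\|\le\sqrt{6\kappa d^2}=\zeta$.
\end{proof}

We say that step $j$ \emph{overflows} if $\|X_j\|\ge\kappa$.

Fix an optimal $k$-set $\oo$, and cut it, in arrival order, into consecutive \emph{groups} $\oo_1,\oo_2,\dots$ as follows. Each large pair is a group by itself. Small pairs are collected until their load has norm greater than $\delta$, or until a large pair or the end of $\oo$ is reached. A small group has load of norm at most $2\delta$. At most $d/\delta$ groups have norm greater than $\delta$, and every other group is last or precedes a large pair. So there are at most $m$ groups.

Let $t_j$ be the arrival time of the last element of $\oo_j$, and let $t_0=0$. Write $\oo_{>j}$ for the union of the groups after $\oo_j$, and $\oo_{>e}$ for the part of $\oo$ that arrives after $e$. For $(e,i)\in\oo$ put $\sigma_e=\Delta_{(e,i)}g(\oo_{>e})$, and put $S_j=g(\oo_j\mid\oo_{>j})$. Removing a pair from $\oo$ cannot increase its value. By orthant submodularity, $g$ is therefore nondecreasing on the subsets of $\oo$. Thus
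\begin{equation}\label{eq:S}
\sigma_e\ge0,\qquad \sum_e\sigma_e=\sum_jS_j=\OPT\le1,\qquad
g(\uu\mid\oo_{>j})\le S_j\quad(\uu\preceq\oo_j).
\end{equation}

The pairs added by a price run form a feasible $k$-set. By~\eqref{eq:sub} their total gain is at most $1$, so a price run halts only because of its load.

The next lemma says that the value of some node pays for the part of $\oo$ that was not stored.

\begin{lemma}\label{lem:first}
There are a random node $\z$ and a random $\oo'\preceq\oo$, with disjoint supports, such that the small elements of $\oo'$ lie in $H$, its large elements lie in $H'$, and
\[
\E[g(\z)+g(\z\sqcup\oo')]\ge\OPT-10\zeta,\qquad
\E\|(w(\z)+w(\oo')-\one)_+\|\le3\zeta .
\]
\end{lemma}

\begin{proof}
We construct a path $\z_0,\z_1,\dots$ from the root, with $\z_j$ born by time $t_j$, and sets $\uu_j\preceq\oo_j$ of pairs that are given up. The runs of $\z_{j-1}$ start before any element of $\oo_j$ arrives. Their random choices are independent of those used to select $\z_{j-1}$. Put $\gamma_j=g(\z_j)-g(\z_{j-1})$.

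\textbf{Case 1.} The group $\oo_j$ is small. Follow the price run of $\z_{j-1}$ with price $\mu_j$ through time $t_j$, or until it halts. Let $\x$ be its $k$-set at that point, and let $X_j=w(\x)-w(\z_{j-1})$. If the step overflows, let $\uu_j=\oo_j$. Otherwise let $\uu_j$ consist of the pairs of $\oo_j$ whose elements this run did not keep. Put $B_j=w(\uu_j)$.

By rule (N), $\ip{\mu_j}{X_j}\le g(\x)-g(\z_{j-1})\le1$. So we may choose $\mu_j$ by Lemma~\ref{lem:price}. Let $\z_j$ be the last child created by the run up to this point, or the copy if there is none. Then $\z_j\preceq\x$ and $g(\x)-g(\z_j)\le\eta$. Hence
\begin{equation}\label{eq:gain}
\gamma_j\ge\ip{\mu_j}{X_j}-\eta .
\end{equation}

Suppose that there is no overflow, and let $\uu\preceq\uu_j$. Every element of $\uu$ failed the test in (N), so $g(\uu\mid\x)\le\ip{\mu_j}{B_j}$. Now add the pairs of $\x\setminus\z_j$ to $\z_j\sqcup\uu$, in the order in which the run added them. By pairwise monotonicity, each addition loses at most the marginal of another label of the same element. By orthant submodularity and the choice of label in (N), this is at most the gain of that pair in the run. So $g(\x\sqcup\uu)\ge g(\z_j\sqcup\uu)-\eta$, and
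\begin{equation}\label{eq:drop}
g(\uu\mid\z_j)\le\ip{\mu_j}{B_j}+2\eta .
\end{equation}

\textbf{Case 2.} The group $\oo_j$ is a large pair $(e,i)$. Put $X_j=B_j=0$ and $y=\Delta_{(e,i)}g(\z_{j-1})$. Round $w(e)$ up to $h$, and $\max\{y,0\}$ down to $\tau$, on the grid of step $\eta$. Since $e$ has a label with nonnegative marginal, it meets the condition of the slot run $(h,\tau)$ of $\z_{j-1}$.

If this run stores $e$, let $\z_j$ be the copy and $\uu_j=\mathbf 0$. Otherwise the run created $1/\eta$ children before $e$ arrived. Let $\z_j$ be a uniformly random one of them, and let $\uu_j=\oo_j$. In both situations,
\begin{equation}\label{eq:large}
w(\z_j)-w(\z_{j-1})\le w(\uu_j)+\eta\one,\qquad
g(\uu\mid\z_j)\le\gamma_j+\eta\quad(\uu\preceq\uu_j).
\end{equation}

Let $\z$ be the last node of the path. Obtain $\oo'$ from $\oo$ by deleting all the $\uu_j$ and all pairs whose element lies in $\supp(\z)$. The elements of $\oo'$ are stored as claimed. Also
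\[
w(\z)+w(\oo')\le w(\oo)+\sum_j(X_j-B_j)+m\eta\one ,
\]
so the load bound follows from Lemma~\ref{lem:price}(c) and $md\eta=\zeta$.

We turn to the value. In each step a given element is added with probability at most $\eta$. Thus $\Pr[e\in\supp(\z)]\le\zeta$ for every $e$. Let $\z^{\rm out}$ be the part of $\z$ outside $\supp(\oo)$. Lemma~\ref{lem:sparse}, applied to $g(\oo\sqcup\cdot)$ on $V\setminus\supp(\oo)$, gives
\[
\E g(\oo\sqcup\z^{\rm out})\ge\OPT-\zeta .
\]
We transform $\oo\sqcup\z^{\rm out}$ into $\z\sqcup\oo'$ by treating the groups in order. For group $j$ there are two operations.

First, in arrival order, each element $e$ of $\oo_j$ that lies in $\supp(\z)$ receives its label in $\z$. At that moment the current $k$-set contains $\oo_{>e}$. So the marginal of the old label is at most $\sigma_e$, and the marginal of any other label is at least $-\sigma_e$. The loss is at most $2\sigma_e$. Over all groups, the expected loss from relabeling is at most $2\zeta$.

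Second, we delete the set $\uu$ of pairs of $\uu_j$ whose elements are not in $\supp(\z)$. What remains contains $\oo_{>j}$. It also contains $\z_j$, because the elements of $\z_j$ arrived by time $t_j$ and so already have their labels in $\z$. By~\eqref{eq:sub} and~\eqref{eq:S}, the loss is at most $\min\{S_j,g(\uu\mid\z_j)\}$. For a large group this is at most $\gamma_j+\eta$ by~\eqref{eq:large}. For a small group, \eqref{eq:gain}, \eqref{eq:drop} and Lemma~\ref{lem:price}(a),(b) bound its expectation by
\[
\E\ip{\mu_j}{B_j}+2\eta+3\zeta S_j\le\E\gamma_j+4\eta+3\zeta S_j .
\]
Since $\sum_j\gamma_j=g(\z)$, we obtain
\[
\E g(\z\sqcup\oo')\ge\OPT-\zeta-2\zeta-\E g(\z)-4\zeta-3\zeta. \qedhere
\]
\end{proof}

The second phase recovers half of the marginal value of the stored part.

\begin{lemma}\label{lem:second}
Fix the outcome of the first phase, and fix $\z$ and $\oo'$ as in Lemma~\ref{lem:first}. There is a random state $\x$ of round $m$ with
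\[
\E g(\x)\ge\tfrac12\bigl(g(\z)+g(\z\sqcup\oo')\bigr)-3\zeta,\qquad
\E\|(w(\x)-w(\z)-w(\oo'))_+\|\le3\zeta .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_j=4s_j/(5+3s_j)$ for $1\le j\le m+1$, so that $\Lambda_1=\frac12$ and $\Lambda_{m+1}=0$. For $j\in[m]$ we claim that
\begin{equation}\label{eq:Lam}
\Lambda_j\bigl(2s_j+Q(1-s_j)\bigr)\le s_j,\qquad
Qm(\Lambda_j-\Lambda_{j+1})\le1-Q\Lambda_j .
\end{equation}
The first inequality holds because $Q\le\frac54$. With $s=s_j$, the second is equivalent to $24.2\le(5-1.84s)(5+3s-3/m)$. The right side is concave in $s$, and the inequality holds at $s=0$ and $s=1$ because $m\ge20$.

Along the branch, let $\x$ be the current $k$-set and $\uu$ the part of $\oo'$ whose elements are untried. In round $j$ we use the potential
\[
\Psi=g(\x)+\Lambda_j\,g(\uu\mid\x)=(1-\Lambda_j)g(\x)+\Lambda_j\,g(\x\sqcup\uu).
\]
Consider the trial of an element $e$, and write $s=s_j$ and $\Lambda=\Lambda_j$. The expected increase of $g(\x)$ is $sG$. Let $a$ be the vector of marginals of $e$ at $\x\sqcup\uu$, with $e$ removed if it is present. Lemma~\ref{lem:top2} applies to $a$.

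\textbf{Case 1.} Suppose that $(e,i)\in\uu$. The expected change of $g(\x\sqcup\uu)$ is
\[
s\ip qa-a_i\ge-sG-(1-s)QG .
\]
So $\Psi$ changes in expectation by at least $G\bigl(s-\Lambda(2s+Q(1-s))\bigr)\ge0$.

\textbf{Case 2.} Suppose that $e\notin\supp(\oo')$. The expected change of $g(\x\sqcup\uu)$ is $s\ip qa\ge-s(Q-1)G$. So $\Psi$ increases in expectation by at least
\[
(1-Q\Lambda)sG\ge(1-Q\Lambda)\,s\ip\mu{w(e)} .
\]

We now define the branch. In round $0$, start from $\z$ and let $A$ be the set of large elements of $\oo'$. Case~1 with $s=1$ and $\Lambda=\frac12$ shows that, after this round, $\E\Psi\ge\frac12(g(\z)+g(\z\sqcup\oo'))$.

In round $j\ge1$, follow the scan with price $\mu_j$, and let $X_j$ be the load it adds outside $\supp(\oo')$. Stop at the first record with $\|X_j\|\ge\kappa$, or at the end of the scan if there is none. By its $m$th intermediate record a scan has added norm at least $3d$, of which at most $d$ comes from $\oo'$. So the limit on records plays no role, and $\|X_j\|\le\kappa+2\delta\le2\kappa$. Put $B_j=w(\uu)/m$, where $\uu$ is taken at the end of the round.

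By the test in the scan, $\E\ip{\mu_j}{X_j}$ is at most the expected total gain of the pairs counted in $X_j$, for each fixed past and $\mu_j$. These pairs form a feasible $k$-set, so this gain is at most $1$. Also $\|B_j\|\le d/m\le2\delta$. We may therefore choose $\mu_j$ by Lemma~\ref{lem:price}.

By the two cases, round $j$ increases $\E\Psi$ by at least $(1-Q\Lambda_j)\E\ip{\mu_j}{X_j}$. If there is no overflow, every element still in $\uu$ failed the test in this scan. Then Lemma~\ref{lem:top2} and~\eqref{eq:sub} give
\[
g(\uu\mid\x)\le Q\ip{\mu_j}{w(\uu)}=Qm\ip{\mu_j}{B_j}.
\]
In every case $g(\uu\mid\x)\le g(\uu)\le1$. By~\eqref{eq:Lam} and Lemma~\ref{lem:price}(b), replacing $\Lambda_j$ by $\Lambda_{j+1}$ lowers $\E\Psi$ by at most
\[
(1-Q\Lambda_j)\E\ip{\mu_j}{B_j}+3\zeta(\Lambda_j-\Lambda_{j+1}).
\]
By Lemma~\ref{lem:price}(a), the net loss over all rounds is at most $m\eta+\frac32\zeta\le3\zeta$. At the end $\Psi=g(\x)$, which proves the first claim.

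For a small element $e$ of $\oo'$, let $j(e)$ be the round in which it is tried, with $j(e)=m+1$ if it is never tried. Let $I_e$ indicate that it is added. Then $\sum_jB_j=\sum_e(1-s_{j(e)})w(e)$, and hence
\[
w(\x)-w(\z)-w(\oo')=\sum_j(X_j-B_j)+\sum_e(I_e-s_{j(e)})w(e).
\]
Untried elements contribute zero to the last sum. Taken in the order of the trials, that sum is a martingale whose expected squared Euclidean norm is at most $\sum_e\|w(e)\|^2\le\delta d$. Its expected $\ell_1$ norm is thus at most $d\sqrt\delta\le\zeta$. Lemma~\ref{lem:price}(c) completes the proof.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that a random node or state $\x$ satisfies $\E g(\x)\ge\rho\,\OPT-8\zeta$ and $\E\|(\lambda w(\x)-\one)_+\|\le6\zeta$. Then the output has value at least $\rho\,\OPT-2\epsilon$ with probability at least $\epsilon/(9d)$.
\end{lemma}

\begin{proof}
Let $\xi=\|(\lambda w(\x)-\one)_+\|$, so that $\|w(\x)\|\le2(d+\xi)$. Cut $\x$ into feasible pieces, opening a new piece only when the next pair does not fit. Two consecutive pieces have total norm greater than $1$, and each piece has value at most $1$. By~\eqref{eq:sub},
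\[
g(\x)\le2\|w(\x)\|+1\le4d+1+4\xi .
\]
The event $\xi>\epsilon$ therefore contributes at most $(9d/\epsilon)\E\xi\le54d\zeta/\epsilon$ to $\E g(\x)$. So the value $Y$ of the output satisfies $\E Y\ge\rho\,\OPT-62d\zeta/\epsilon\ge\rho\,\OPT-\epsilon$. The displayed bound, applied to the output, gives $0\le Y\le9d$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $d$ and $\epsilon\in(0,\frac12)$. For every $k\ge2$ and every nonnegative $k$-submodular function $g$, each of the following is achieved with probability at least $1-\epsilon$ by a single-pass polynomial-time algorithm.
\begin{itemize}
\item[(i)] Given $d$ quotas and budgets, it returns a $k$-set that satisfies the quotas, exceeds each budget by a factor of at most $1+\epsilon$, and has at least $\frac12-\epsilon$ times the maximum feasible value. It uses $O(r\log2r)$ words and $O(k\log2r)$ queries per arrival.
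\item[(ii)] Given a feasible instance of $k$SC-M whose independent sets are defined by $d$ quotas, it returns a $(1+\epsilon,\frac12-\epsilon)$-bicriteria solution. Its memory and queries are $O(\log(2r/L))$ times those in (i).
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to obtain errors $O(d\epsilon)$ and then rescale $\epsilon$.

(i) Discard every element that violates a constraint on its own. Divide each constraint by its capacity, dropping those of capacity zero, and add the quota $|\x|\le r$. This gives the normalized problem, in dimension at most $d+1$. We again call the dimension $d$.

Suppose first that $\OPT\le1$. Lemmas~\ref{lem:first} and~\ref{lem:second} give the hypothesis of Lemma~\ref{lem:select} with $\rho=\frac12$. Abort PB if $|H|$ exceeds $18d/\epsilon$ times the bound $Cr/\eta$ on its mean. It then uses $O(r)$ words and still succeeds with probability at least $\epsilon/(18d)$. With probability at least $1-\epsilon$, the best of $O((d/\epsilon)\log(1/\epsilon))$ independent executions has value at least $\OPT/2-2\epsilon$. Its load is at most $(1+\epsilon)\one$.

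To remove the assumption $\OPT\le1$, we guess the scale as in~\cite{BMKK}. Let $g_{\max}$ be the largest value of a single pair seen so far. Run the above algorithm on $g/Z$ for each integer power of two $Z\in[g_{\max},rg_{\max}/\epsilon]$. Start and discard executions as this interval moves. If $\OPT>0$, the execution with $\OPT\le Z<2\,\OPT$ is eventually started and is never discarded. Each pair that it misses has value less than $\epsilon Z/r$. So the optimum of its part of the stream lies between $\OPT-\epsilon Z$ and $Z$, and it returns value at least $(\frac12-O(\epsilon))\OPT$.

Finally we repair the quotas. Give each pair of the output $\x$ a weight equal to its marginal when it was added. The weights are nonnegative and sum to $g(\x)$. By orthant submodularity, every subset of $\x$ has value at least its weight. For each violated quota, delete its lightest pairs until it holds. This removes at most an $\epsilon$ fraction of the pairs counted by that quota, and hence weight at most $\epsilon g(\x)$. The remaining value is at least $(1-d\epsilon)g(\x)$.

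(ii) For each integer power $R$ of $1+\epsilon$, run (i) with one more budget, of capacity $1$. The coefficient of $e$ is $c(e)/R$ if $c(e)>\epsilon R/r$, and zero otherwise. Return the cheapest output of value at least $(\frac12-\epsilon)T$. When $\opt\le R<(1+\epsilon)\opt$, an optimal cover is feasible for this execution. With probability at least $1-\epsilon$, its output is therefore independent, has the required value, and costs at most $(1+\epsilon)R+\epsilon R$.

Let $c_{\min}$ and $c_{\max}$ be the extreme costs seen so far. The executions with $R<c_{\min}$ have discarded every element and need no memory. Those with $R\ge rc_{\max}/\epsilon$ have seen only zero coefficients, so they can share one execution, which is duplicated when needed. Only $O(\log(2r/L))$ executions remain.
\end{proof}

\section{Monotone and unit-cost $k$-submodular cover}

Let $g$ be monotone, let the loads depend on the labels, and let $1-\frac1k\le\lambda\le1$. The second phase is now unnecessary. We replace (N) by the following rule, which adds prices to the guarantee behind the algorithm of~\cite{ITY}.

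\begin{lemma}\label{lem:rule}
Let $y_i,\pi_i\ge0$ be given for at most $k$ labels. There are $p_i\ge0$ with $\sum_ip_i\le1$ such that $t:=\lambda\ip p{y-\pi}$ is nonnegative and $(1-p_i)y_i\le\pi_i+t$ for every $i$. If $\lambda=1$, then $p$ can be taken integral.
\end{lemma}

\begin{proof}
If $y\le\pi$, take $p=0$. Otherwise, for $\lambda=1$, put mass $1$ on a label maximizing $y_i-\pi_i$.

For general $\lambda$, let $p_i(t)=(y_i-\pi_i-t)_+/y_i$, with $p_i(t)=0$ if $y_i=0$. The function $t\mapsto\lambda\ip{p(t)}{y-\pi}$ is continuous, piecewise linear, nonincreasing and positive at $0$. So it has a fixed point $t>0$. Take $p=p(t)$. Then $(1-p_i)y_i\le\pi_i+t$.

If $p_i>0$, then $p_i\le1-t/(y_i-\pi_i)$, that is, $y_i-\pi_i\ge t/(1-p_i)$. The fixed-point equation now gives $\sum_ip_i/(1-p_i)\le1/\lambda\le k/(k-1)$. With $P=\sum_ip_i$, convexity shows that the left side is at least $P/(1-P/k)$. Hence $P\le1$.
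\end{proof}

\emph{Monotone PB} consists of the first phase with the following rule in its price runs, and the same output step.
\begin{quote}
(M) For the small pairs $(e,i)$ of the arriving element, apply Lemma~\ref{lem:rule} to $y_i=\Delta_{(e,i)}g(\x)$ and $\pi_i=\ip\mu{w(e,i)}$. Add $(e,i)$ with probability $p_i$, and add nothing with the remaining probability.
\end{quote}

\begin{lemma}\label{lem:mono}
Let $\OPT\le1$. Suppose that $\lambda=1$ or that all pairs are small. Then monotone PB has a random node $\z$ with
\[
\E g(\z)\ge\frac{\OPT}{1+\lambda}-6\zeta,\qquad
\E\|(\lambda w(\z)-\one)_+\|\le3\zeta .
\]
\end{lemma}

\begin{proof}
Use the groups of Section~3.2. We again construct a path with $\z_j$ born by time $t_j$, and we track
\[
\Phi_j=\lambda g(\z_j)+g(\z_j\sqcup\oo_{>j}).
\]
It starts at $\OPT$ and ends at $(1+\lambda)g(\z)$, where $\z$ is the last node.

\textbf{Case 1.} The group $\oo_j$ is small. Follow a price run and define $\z_j$ as in Lemma~\ref{lem:first}. Put $X_j=\lambda(w(\x)-w(\z_{j-1}))$ and $B_j=w(\oo_j)$. Since $\ip p\pi\le\ip py$ at each arrival, $\E\ip{\mu_j}{X_j}$ is at most the expected gain of the run, which is at most $1$. Choose $\mu_j$ by Lemma~\ref{lem:price}.

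During the run, consider $\lambda g(\x)+g(\x\sqcup\uu)$, where $\uu$ is the part of $\oo_j\sqcup\oo_{>j}$ that has not arrived yet. When an element outside $\supp(\uu)$ arrives, this quantity grows in expectation by at least $\lambda\ip py\ge\lambda\ip p\pi$. When the element of $(e,i)\in\uu$ arrives, let $a$ be its vector of marginals at $\x\sqcup\uu$ with $e$ removed. Then $0\le a\le y$, and the expected change is
\[
\lambda\ip py+\ip pa-a_i\ge\lambda\ip py-(1-p_i)y_i\ge\lambda\ip p\pi-\pi_i .
\]
The total expected change is thus at least $\E\ip{\mu_j}{X_j-B_j}\ge-\eta$. On overflow we delete the rest of $\oo_j$, losing at most $S_j$. Passing from $\x$ to $\z_j$ loses at most $2\eta$, by~\eqref{eq:sub}. Hence $\E\Phi_j\ge\E\Phi_{j-1}-3\eta-3\zeta S_j$.

\textbf{Case 2.} The group $\oo_j$ is a large pair $(e,i)$, so $\lambda=1$. Put $X_j=B_j=0$. Round $w(e,i)$ up to $h$, and $y=\Delta_{(e,i)}g(\z_{j-1})$ down to $\tau$. Let $\z_j$ be the first child of the slot run $(h,\tau)$. It is born by time $t_j$ and adds load at most $w(\oo_j)+\eta\one$. By monotonicity, $\Phi_j\ge\Phi_{j-1}+\tau-y\ge\Phi_{j-1}-\eta$.

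Summing over $j$ proves the value bound. The load bound follows from Lemma~\ref{lem:price}(c) as before.
\end{proof}

\begin{theorem}\label{thm:mono}
For monotone $g$, both parts of Theorem~\ref{thm:main} hold with deterministic algorithms. Moreover, costs and budget coefficients may depend on the label, and a quota may count the pairs in any subset of $V\times[k]$.
\end{theorem}

\begin{proof}
With $\lambda=1$ and integral $p$, monotone PB is deterministic and uses $O(r)$ words. By Lemmas~\ref{lem:mono} and~\ref{lem:select}, if $\OPT\le1$, its output has value at least $\OPT/2-2\epsilon$ with positive probability, and hence always. The scale guessing, quota repair and cost guessing in the proof of Theorem~\ref{thm:main} are deterministic. They apply with pairs in place of elements.
\end{proof}

For the lower bound, memory is counted in bits and randomness is free. Elements have names from a known universe, and the algorithm may query $g$ on any elements that have arrived. The oracle gives no other information about which names have arrived. We require that the algorithm never outputs an element that did not arrive, whatever the stream.

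\begin{theorem}\label{thm:curve}
Fix $k\ge2$ and $\beta\ge1$, and let $\gamma^*=\min\{\frac\beta{1+\beta},\frac k{2k-1}\}$. Consider monotone $k$SC with unit costs and a known bound $r\ge\opt$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is a single-pass polynomial-time algorithm with $O(r\log^22r)$ words that returns a $(\beta+\epsilon,\gamma^*-\epsilon)$-bicriteria solution with probability at least $1-\epsilon$, provided that $\opt$ exceeds a constant depending on $\epsilon$.
\item[(ii)] Let $\gamma>\gamma^*$. A single-pass $(\beta,\gamma)$-bicriteria algorithm with success probability at least $2/3$ needs $\Omega(n)$ bits on instances with constant $r$, or superpolynomially many queries.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\lambda=\max\{1/\beta,1-1/k\}$, so that $1/(1+\lambda)=\gamma^*$. For each power $R$ of $1+\epsilon$ in $[1/\delta,(1+\epsilon)r]$, run monotone PB with $d=1$ and all loads equal to $1/R$. Use repetition and scale guessing as in Theorem~\ref{thm:main}. All pairs are small. If $1/\delta\le\opt\le R<(1+\epsilon)\opt$, then Lemmas~\ref{lem:mono} and~\ref{lem:select} give value at least $(\gamma^*-O(\epsilon))T$ and size at most $(1+\epsilon)R/\lambda$. Return the smallest output that reaches this value, and rescale $\epsilon$.

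(ii) \textbf{Case 1.} Suppose that $\gamma>\frac k{2k-1}$. Chen~\cite{Chen} proved that any ratio exceeding $\frac k{2k-1}$ by a constant, for unconstrained monotone $k$-submodular maximization, needs exponentially many queries. A cover algorithm with polynomially many queries would give such a ratio. Indeed, run it repeatedly with $r=n$ for each $T$ in a fine geometric grid between $g_{\max}$ and $ng_{\max}$, stop each run at its query bound, and return the best output.

\textbf{Case 2.} Suppose that $\gamma>\frac\beta{1+\beta}$. We adapt the nested coverage construction of~\cite{FNSZ}, which treats maximization with $\beta=1$. Fix a small $\xi>0$ and then a large integer $P$. Put
\[
p=\lfloor(1-\xi)P\rfloor,\qquad
A_j=\Bigl(1-\frac{j-1}P\Bigr)^{1/(1+\beta)},\qquad
\ell_j=\ln\frac{A_j}{A_{j+1}} .
\]
Take independent events $E_{j,v}$ of probability $1-e^{-\ell_j}$, for $j\in[p]$ and $v\in[2N]$. Given \emph{secrets} $v_1,\dots,v_p$, let $U_j$ be the event that no $E_{i,v_i}$ with $i<j$ occurs. It has probability $A_j$. The element named $(j,v)$ covers $U_j\cap E_{j,v}$, and $g(\x)$ is the probability covered by $\supp(\x)$. This function is monotone and orthant submodular, so it is $k$-submodular.

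Independently for each $j$, choose a uniform $N$-subset $V_j\subseteq[2N]$ and a uniform $v_j\in V_j$. The stream consists of the blocks $\{j\}\times V_j$ in order, so $n=pN$. The $p$ secret elements $(j,v_j)$ reach $T=1-A_{p+1}$. Thus $\opt\le p$, and we take $r=p$.

\emph{Small memory misses all the secrets.} Suppose that the algorithm has at most $2^b$ memory states. Fix $j$, its random choices, and $V_i,v_i$ for $i\ne j$. The function on blocks $1,\dots,j$ does not depend on $v_j$. So the state $M$ after block $j$ depends only on $V_j$.

Let $D(M)$ be the set of $v\in[2N]$ for which the algorithm, continued from $M$ with $v_j=v$, outputs $(j,v)$. Since it outputs only elements that arrived, $D(M)\subseteq V_j$. A fixed set of size $u$ lies in $V_j$ with probability at most $2^{-u}$. A union bound over the states gives $\Pr[|D(M)|\ge b+t]\le2^{-t}$, and hence $\E|D(M)|\le b+1$. The output therefore contains a secret element with probability at most $p(b+1)/N$. This is less than $2/3$ unless $b=\Omega(n)$.

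\emph{Without the secrets, coverage is low.} Consider a solution with $n_i$ elements from block $i$, none of them secret, where $\sum_in_i\le\beta p$. Given $U_j\setminus U_{j+1}$, the probability of being uncovered is
\[
\exp\Bigl(-\sum_{i\le j}\ell_in_i\Bigr)\ge
A_{j+1}^\beta\Bigl(1-\sum_{i\le j}\ell_i(n_i-\beta)\Bigr).
\]
Given $U_{p+1}$, the same formula holds with $j=p$. Counting only a $1/(1+\beta)$ fraction of this last event, we get
\[
1-g(\x)\ge W_1-\sum_{i=1}^p\ell_iW_i(n_i-\beta),
\]
where
\[
W_i=\sum_{j=i}^p(A_j-A_{j+1})A_{j+1}^\beta+\frac{A_{p+1}^{1+\beta}}{1+\beta}.
\]
Let $P\to\infty$ with $\xi$ fixed. The sum in $W_i$ is a Riemann sum, so $W_i=A_i^{1+\beta}/(1+\beta)+o(1)$. Also $P\ell_iA_i^{1+\beta}=1/(1+\beta)+o(1)$. Both estimates are uniform in $i$, since $A_i^{1+\beta}\ge\xi$. Hence $\ell_iW_i=((1+\beta)^{-2}+o(1))/P$ uniformly.

Since $\sum_i(n_i-\beta)\le0$ and $\sum_i|n_i-\beta|\le2\beta P$, it follows that $g(\x)\le\frac\beta{1+\beta}+o(1)$. On the other hand, $T=1-\xi^{1/(1+\beta)}-o(1)$. For small $\xi$ and large $P$ we have $g(\x)<\gamma T$, as required.
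\end{proof}

Part (ii) remains true when $\opt$ is required to be large. In Case~2 the value of a single element tends to zero as $P$ grows. In Case~1, instances with bounded $\opt$ can be solved by enumeration. Taking $\beta$ close to $1$ in Case~2 shows that the constant $\frac12$ in Theorems~\ref{thm:main} and~\ref{thm:mono} cannot be improved, even with unlimited computation.

\section{Conclusions}

With a fixed number of quotas, one pass suffices to reach almost half of the threshold at almost the optimal cost, for every nonnegative $k$-submodular function with $k\ge2$. No larger constant is possible with small memory. For monotone functions, unit costs and a large optimum, a cost factor of $\frac k{k-1}+\epsilon$ already brings a single pass within $\epsilon$ of the offline limit $\frac k{2k-1}$.

The results have two limitations. The hidden constants are $2^{\mathrm{poly}(d/\epsilon)}$, so the algorithm settles the approximation ratio but is not practical as it stands. It also does not handle a general matroid given by an independence oracle. It would be interesting to obtain polynomial dependence on $1/\epsilon$, and to find the trade-off for non-monotone functions when $k\ge3$ and $\beta>1$.

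\begin{thebibliography}{99}

\bibitem{AEFNS} N. Alaluf, A. Ene, M. Feldman, H. L. Nguyen, A. Suh, An optimal streaming algorithm for submodular maximization with a cardinality constraint, Math. Oper. Res. 47 (2022).

\bibitem{BMKK} A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause, Streaming submodular maximization: massive data summarization on the fly, KDD 2014.

\bibitem{Bl} D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956).

\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, R. Schwartz, Submodular maximization with cardinality constraints, SODA 2014.

\bibitem{Chen} S. Chen, A tight oracle threshold for $k$-submodular maximization, arXiv:2610.26677.

\bibitem{CCG} S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, W. Yang, Beyond 1/3-approximation: random greedy for constrained $k$-submodular maximization, arXiv:2609.15677.

\bibitem{CGJY} S. Chen, S. Gao, Z. Jiang, W. Yang, A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks, arXiv:2610.24505.

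\bibitem{EN} A. Ene, H. L. Nguyen, Streaming algorithm for monotone $k$-submodular maximization with cardinality constraints, ICML 2022.

\bibitem{FKK} M. Feldman, A. Karbasi, E. Kazemi, Do less, get more: streaming submodular maximization with subsampling, NeurIPS 2018.

\bibitem{FNSZ} M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, STOC 2020.

\bibitem{HKMY} C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida, Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model, arXiv:2002.05477.

\bibitem{HK} A. Huber, V. Kolmogorov, Towards minimizing $k$-submodular functions, ISCO 2012.

\bibitem{ITY} S. Iwata, S. Tanigawa, Y. Yoshida, Improved approximation algorithms for $k$-submodular function maximization, SODA 2016.

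\bibitem{Li} X. Li, D. Du, Q. Liu, Y. Zhou, M. Li, $k$-Submodular cover problem with a matroid constraint, arXiv:2610.26989.

\bibitem{NT} L. Nguyen, M. T. Thai, Streaming $k$-submodular maximization under noise subject to size constraint, ICML 2020.

\bibitem{OY} N. Ohsaka, Y. Yoshida, Monotone $k$-submodular function maximization with size constraints, NIPS 2015.

\bibitem{OS} Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684.

\bibitem{Pham} P. N. H. Pham, Q. T. N. Co, A. N. Su, P. T. Pham, C. V. Pham, V. Snasel, $k$-Submodular cover problem: application and algorithms, SoICT 2022.

\bibitem{SEN} F. Spaeh, A. Ene, H. L. Nguyen, Online and streaming algorithms for constrained $k$-submodular maximization, arXiv:2305.16013.

\bibitem{Wang} W. Wang, G. Gutin, Y. Mao, D. Du, X. Zhang, Streaming algorithms for the $k$-submodular cover problem, arXiv:2312.03593.

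\bibitem{WZ} J. Ward, S. \v Zivn\'y, Maximizing $k$-submodular functions and beyond, ACM Trans. Algorithms 12 (2016).

\end{thebibliography}

\end{document}
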